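# Necessary and Sufficient Conditions for Local Dynamic Koopman Linearizability of Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Koopman lifting enlarges the state of a nonlinear system by functions of that state. We ask which systems become exactly linear, with the input unchanged, if the added coordinates may also be the states of a filter. We answer this for $C^\infty$ control-affine systems near an equilibrium, with filters that keep the equilibrium. Such a linearization exists if and only if the vector fields $\operatorname{ad}_f^k g_i$ commute and span a finite-dimensional real vector space. No condition on rank, controllability, hyperbolicity or resonances is needed. The main step is to show that every $C^\infty$ vector field is, near an equilibrium, the image of a linear vector field with the same eigenvalues under an equilibrium-preserving $C^\infty$ submersion. If the Jacobian is diagonalizable, three cascaded copies of the Jacobian linearization suffice, and this dimension $3n$ is within six of the worst-case optimum. For analytic systems satisfying the bracket conditions, the submersion can be analytic exactly when the drift has a convergent Poincaré–Dulac normalization.

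## I. Introduction

Koopman models replace a nonlinear plant by a linear system of higher dimension, to which linear prediction and control design can be applied [2]. Exact models of this kind are rare. Even without inputs, they are obstructed by the geometry of attractors and limit sets [3], [4].

Inputs add further restrictions. In discrete time, an exact model with linear state recovery requires a cascade structure whose autonomous part has an exact model of its own [5]. In continuous time, linear state recovery and a mild controllability property force the plant to be affine [6]. Even a bilinear model requires a finite-dimensional Lie algebra [7]. For general embeddings, Deka [1] showed that the vector fields $\operatorname{ad}_f^k g_i$ must have constant rank and must commute. These two conditions yield a linearization on an invariant manifold, but not in general on an open set.

In all of these works, the lifted state is a function of the present state of the plant. A predictor or controller, however, can carry states of its own. For feedback linearization, allowing such states leads from the static to the dynamic problem. This paper asks the corresponding question for Koopman linearization: *which obstructions remain if the lifting has memory?*

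### A. Contributions

Unless stated otherwise, the results concern $C^\infty$ systems near an equilibrium.

- We show that a system can be Koopman linearized after adding a filter if and only if the fields $\operatorname{ad}_f^k g_i$ commute and have a finite-dimensional real span (Theorems 1 and 3). Thus the commutativity condition of [1] survives, and the rank condition is replaced by a finiteness condition.
- We show that the drift by itself is never an obstruction. Every vector field is locally a smooth quotient of a linear one, which depends only on its Jacobian $J$ (Theorem 2).
- Under the bracket conditions, the linear model can be chosen stabilizable whenever the Jacobian linearization is (Corollary 1). A global model exists if the conditions hold globally, the vector fields are complete, and the drift is globally asymptotically stable with $J$ Hurwitz (Corollary 2).
- For diagonalizable $J$, the linear model of the drift needs at most $3n$ states, and some stable quadratic drifts need at least $3n-6$ (Theorem 4). We also determine when the quotient map can be analytic (Theorem 5).

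### B. Related work

Krener [8] constructed trajectory-preserving maps between analytic systems, from given initial points, by matching their Lie brackets. Jouan [9] related finite-dimensional Lie algebras of complete vector fields to linear systems on Lie groups and homogeneous spaces. Our treatment of the inputs in Theorem 3 follows these ideas. By themselves, they account for the states that the inputs can reach from the equilibrium. The difficulty here is to cover a full neighborhood while keeping the equilibrium. Linear dynamics followed by a static nonlinear map are also known as Wiener models. They approximate fading-memory operators [10] and have been used as learned Koopman surrogates [11].

For autonomous systems, Sternberg's theorem [12] gives a smooth linearization under nonresonance. Chen's theorem [13] reduces smooth to formal equivalence at hyperbolic equilibria, and Takens [14] obtains finitely smooth partial linearizations along center manifolds. Normal forms with finitely many resonances can be *embedded* in linear systems [15], but not with a dimension bounded in terms of $n$ (Example 5). To our knowledge, the *quotient* statement of Theorem 2 is new. Its proof borrows the use of $\mathfrak{sl}_2$ from normal form theory [16], and it removes flat errors with Perron's integral equation and the limit construction of Sternberg and Nelson [12], [17].

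Section II formulates the problem, and Section III proves the characterization. Section IV studies the resulting linear model. Section V gives examples, and Section VI concludes.

**Notation.** Smooth means $C^\infty$, and $\nabla$ denotes the Jacobian. As in [1], $[v,w]=\nabla v\,w-\nabla w\,v$ and $\operatorname{ad}_f g=[f,g]$. We write $L_f\varphi=\nabla\varphi\, f$. A function is *flat* on a subspace if it vanishes there, near the origin, together with all its derivatives. Diagonalizable means diagonalizable over $\mathbb C$. The letter $C$ denotes constants that may change from line to line.

## II. Preliminaries

Consider the system

$$\dot x=f(x)+\sum_{i=1}^m g_i(x)u_i=f(x)+G(x)u, \tag{1}$$

with smooth vector fields defined near $0\in\mathbb R^n$ and $f(0)=0$. Put $J=\nabla f(0)$, and let $S$ be the semisimple part of $J$.

**Definition 1 (Koopman linearizability, after [1]).** System (1) is *Koopman linearizable* near the origin if there are a $C^2$ embedding $\Phi$ of a neighborhood of the origin into some $\mathbb R^N$ and matrices $A,B$ such that $\nabla\Phi\,(f+Gu)=A\Phi+Bu$ for all $u$.

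**Definition 2 (Dynamic Koopman linearizability).** System (1) is *dynamically Koopman linearizable* if there is a smooth finite-dimensional filter

$$\dot\eta=\beta_0(x,\eta)+\sum_{i=1}^m\beta_i(x,\eta)u_i,\qquad \beta_0(0,0)=0, \tag{2}$$

such that the cascade (1)–(2) is Koopman linearizable near $(0,0)$.

The filter does not act on the plant, and the input is not transformed. The requirement $\beta_0(0,0)=0$ excludes a clock $\dot\eta=1$. With a clock, one could remove any drift by running its flow backwards, but the cascade would have no equilibrium.

**Problem 1.** Find conditions on $f,g_1,\dots,g_m$ that are necessary and sufficient for dynamic Koopman linearizability.

We construct filters through the following object.

**Definition 3 (Linear cover).** A *linear cover* of (1) of dimension $N$ consists of matrices $A,B$ and a smooth map $\Psi$ from a neighborhood of $0\in\mathbb R^N$ to $\mathbb R^n$, such that $\Psi(0)=0$, $\nabla\Psi(0)$ is onto, and

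$$\nabla\Psi(z)\,(Az+Bu)=f(\Psi(z))+G(\Psi(z))u \tag{3}$$

for all $u$. A linear cover of the drift is defined in the same way with $u=0$.

Thus every trajectory near the origin is, locally in time, of the form $x=\Psi(z)$ with $\dot z=Az+Bu$.

**Proposition 1 (Covers give filters).** *If (1) has a linear cover of dimension $N$, then there is a filter (2) with $N-n$ states such that the cascade is linearized by a smooth local diffeomorphism.*

*Proof.* Choose a matrix $Q$ such that $z\mapsto(x,\eta)=(\Psi(z),Qz)$ is a local diffeomorphism, and let $\Phi$ be its inverse. By (3), the linear system reads in these coordinates as (1) together with $\dot\eta=QA\Phi(x,\eta)+QBu$. ∎

We also use two classical facts.

**Proposition 2 (Borel's lemma and normal forms [18], [19]).**

*(a) Given smooth functions $h_\alpha(p)$ on a common ball, there is a smooth function $h(p,q)$ near the origin whose Taylor series in $q$ is $\sum_\alpha h_\alpha(p)q^\alpha$.*

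*(b) After a smooth change of coordinates tangent to the identity, the Taylor series of $f$ is $Jx+\sum_{k\ge2}f_k(x)$, where $f_k$ is homogeneous of degree $k$ and*

$$\nabla f_k(x)\,Sx=Sf_k(x). \tag{4}$$

An analytic $f$ has a *convergent normalization* if (4) can be achieved for all $k$ by an analytic change of coordinates.

## III. Main results

Let

$$\mathcal V=\operatorname{span}_{\mathbb R}\{\operatorname{ad}_f^k g_i:\ 1\le i\le m,\ k\ge0\}.$$

This span is taken with constant coefficients. Its dimension can be larger than the pointwise rank used in [1]. Necessity follows by extending the argument of [1, Theorem 1].

**Theorem 1 (Necessity for dynamic Koopman linearization).** *If (1) is dynamically Koopman linearizable, then on some neighborhood of the origin*

*(i) $\dim\mathcal V<\infty$, and*

*(ii) $[\operatorname{ad}_f^k g_i,\operatorname{ad}_f^l g_j]=0$ for all $i,j$ and all $k,l\ge0$.*

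*Proof.* Let $\tilde f,\tilde g_i$ be the vector fields of the cascade, let $\Phi$ be its embedding, and let $b_i$ be the columns of $B$. For any smooth vector fields $v,w$,

$$\nabla\Phi\,[v,w]=\nabla(\nabla\Phi\,v)\,w-\nabla(\nabla\Phi\,w)\,v .$$

Induction gives $\nabla\Phi\,\operatorname{ad}_{\tilde f}^k\tilde g_i=A^kb_i$. Since $\nabla\Phi$ is injective, these fields commute and their real span has dimension at most $N$. Their $x$-components are the fields $\operatorname{ad}_f^kg_i$, which do not depend on $\eta$. Both properties therefore pass to $\mathcal V$. ∎

Conditions (i) and (ii) hold for every $f$ when $G=0$. To prove them sufficient, we must therefore cover an arbitrary drift. The following example shows the mechanism.

**Example 1.** The resonant saddle

$$\dot x_1=x_1(1+x_1x_2),\qquad \dot x_2=-x_2(1+x_1x_2)$$

is not smoothly linearizable. Take $\dot z_1=z_1$, $\dot z_2=-z_2$ and $\dot z_3=z_3+z_1$. The resonant monomial $z_1z_2$ is now the time derivative of the polynomial $z_2z_3$. Hence

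$$\Psi(z)=\big(z_1e^{z_2z_3},\ z_2e^{-z_2z_3}\big)$$

is a linear cover.

In general, we lengthen the Jordan blocks of $J$ so that every resonant term that arises has a polynomial antiderivative.

Let $J$ have $\nu$ complex Jordan blocks, with eigenvalues $\lambda_i$ and sizes $s_i$. Put

$$s=\max_i s_i,\qquad d_i=s+s_i-1,\qquad a_{ij}=\sqrt{(d_i-j)(d_i+j+1)} .$$

Note that $d_i\le2s-1$ and $a_{i,d_i}=0$. Choose linear coordinates $x_{ij}$, $s\le j\le d_i$, in which $\dot x=Jx$ reads $\dot x_{ij}=\lambda_ix_{ij}+a_{ij}x_{i,j+1}$. Real blocks receive real coordinates, and conjugate blocks receive conjugate coordinates. With the same convention, define a real linear system $\dot z=A_0z$ by

$$\dot z_{ij}=\lambda_iz_{ij}+a_{ij}z_{i,j+1},\qquad -d_i\le j\le d_i . \tag{5}$$

Its dimension is

$$N_0=2n+(2s-1)\nu .$$

We use the norm $|z|^2=\sum|z_{ij}|^2$. Let $P$ be the projection that keeps the coordinates with $j\ge s$, so that $PA_0=JP$.

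The derivative along (5) is $L=\Lambda+E$, where

$$\Lambda=\sum\lambda_iz_{ij}\frac{\partial}{\partial z_{ij}},\qquad E=\sum a_{ij}z_{i,j+1}\frac{\partial}{\partial z_{ij}} .$$

We seek a map $\Psi$ whose *error* $e(\Psi)=f(\Psi)-L\Psi$ is zero.

Give $z_{ij}$ the *weight* $j$, and give a monomial the sum of the weights of its factors. Then $E$ raises weights by one. Let $c(z)=(z_{ij})_{j\ge1}$, and let $K=\{z:c(z)=0\}$. A monomial of weight $w>0$ vanishes on $K$ to order at least $w/(2s)$.

Identify homogeneous polynomials with symmetric tensors, and give them the tensor norm for which the $z_{ij}$ are orthonormal. Distinct monomials are then orthogonal. The norm is submultiplicative, because symmetrization is an orthogonal projection. Hence the series $\varphi=\sum_k\varphi_k$, with $\varphi_k$ homogeneous of degree $k$ and

$$\|\varphi\|_\rho=\sum_k\rho^k\|\varphi_k\|<\infty,$$

form a Banach algebra $\mathcal B_\rho$ of analytic functions on $|z|<\rho$.

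**Lemma 1 (Bounded antiderivative).** *On the series in $\mathcal B_\rho$ whose monomials all have positive weight, $E$ has a right inverse $E^\dagger$ of norm at most one. It preserves degrees, lowers weights by one, and commutes with $\Lambda$ and with complex conjugation.*

*Proof.* In each degree, the adjoint of $E$ is the derivation $E^*=\sum a_{ij}z_{ij}\,\partial/\partial z_{i,j+1}$. The derivation $EE^*-E^*E$ multiplies $z_{ij}$ by $a_{i,j-1}^2-a_{ij}^2=2j$. On weight $w\ge1$ we therefore have

$$EE^*=E^*E+2w\ge1 .$$

Put $E^\dagger=E^*(EE^*)^{-1}$. Then $\|E^\dagger\varphi\|^2=\langle(EE^*)^{-1}\varphi,\varphi\rangle\le\|\varphi\|^2$ in each degree. The remaining claims follow from the corresponding properties of $E$ and $E^*$. ∎

The next lemma solves the problem to infinite order along the whole subspace $K$. This is what later allows eigenvalues on the imaginary axis.

**Lemma 2 (Approximate cover).** *Assume (4). There is a smooth map $\tilde\Psi$, with $\tilde\Psi(0)=0$ and $\nabla\tilde\Psi(0)=P$, whose error is flat on $K$. Moreover, for all small $\delta$ and all $T\ge1$,*

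$$|z|\le\delta\ \text{ and }\ |z_{ij}|\le\delta T^{-j}\ \text{ for all }i,j\quad\Longrightarrow\quad|\tilde\Psi(z)|\le C\delta T^{-s}. \tag{6}$$

*Proof.* We work with real maps $\psi=(\psi_{ij})_{s\le j\le d_i}$ with components in $\mathcal B_\rho$ that are *equivariant*, meaning $\Lambda\psi=S\psi$. By (4), $f_k(\psi)$ is then equivariant too. For such maps,

$$L\psi-J\psi=\mathcal D\psi,\qquad(\mathcal D\psi)_{ij}=E\psi_{ij}-a_{ij}\psi_{i,j+1}.$$

Say that $\psi$ has *level* $\ell$ if each $\psi_{ij}$ has weight $j+\ell$, and write $[\psi]_\ell$ for the part of level $\ell$. The map $Pz$ has level $0$ and is annihilated by $\mathcal D$.

The operator $\mathcal D$ raises levels by one. On maps with levels at least $1$, it has the right inverse

$$(\mathcal R\psi)_{ij}=E^\dagger\big(\psi_{ij}+a_{ij}(\mathcal R\psi)_{i,j+1}\big),$$

defined by downward induction on $j$. By Lemma 1, $\mathcal R$ lowers levels by one, preserves reality and equivariance, and is bounded independently of $\rho$.

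View $f_k$ as a symmetric $k$-linear map. If its arguments have levels $\ell_1,\dots,\ell_k\ge0$, then every component of its value has weights at least $ks+\ell_1+\dots+\ell_k$. Since $j\le2s-1$, the value has levels at least

$$\ell_1+\dots+\ell_k+(k-2)s+1 . \tag{7}$$

Define $\Psi^\ell$, of level $\ell$, by

$$\Psi^0=Pz+\mathcal R\,[f_2(\Psi^0,\Psi^0)]_1$$

and, for $\ell\ge1$, by

$$\Psi^\ell-2\mathcal R\,[f_2(\Psi^0,\Psi^\ell)]_{\ell+1}=\mathcal R\Big[\sum_{k=2}^{\ell+2}f_k(\Psi^0+\dots+\Psi^{\ell-1})\Big]_{\ell+1}.$$

Since $\|Pz\|_\rho=O(\rho)$, the contraction principle solves the first equation for small $\rho$, with $\|\Psi^0\|_\rho=O(\rho)$. The operator on the left of the second equation is then within $O(\rho)$ of the identity, uniformly in $\ell$. Thus all the $\Psi^\ell$ exist for one and the same $\rho$. They vanish on $K$, and the only linear term among them is $Pz$.

Let $\Psi^{\le M}=\Psi^0+\dots+\Psi^M$. By (7) and the two defining equations,

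$$\sum_{k=2}^{M+2}f_k(\Psi^{\le M})-\mathcal D\Psi^{\le M}$$

has only levels greater than $M+1$. The Taylor remainder of $f$ contributes $O(|c|^{M+3})$ to the error. Hence both $e(\Psi^{\le M})$ and $\Psi^{M}$ vanish on $K$ to order at least $M/(2s)$.

In particular, each Taylor coefficient of $\Psi^{\le M}$ with respect to $c$ is eventually independent of $M$. Proposition 2(a) gives a smooth $\tilde\Psi$ with these limiting coefficients. Its error is flat on $K$.

For (6), let $\hat z$ have coordinates $T^jz_{ij}$. A series of weight $w$ satisfies $\varphi(z)=T^{-w}\varphi(\hat z)$. Each component of $\Psi^\ell$ has weight at least $s$ and vanishes at the origin, so $|\Psi^\ell(z)|\le C_\ell\,\delta T^{-s}$. For a fixed large $M$, we also have $|\tilde\Psi-\Psi^{\le M}|\le C|c|^s\le C(\delta/T)^s$. This proves (6). ∎

Let $W_1$ be the sum of the blocks of (5) with $\operatorname{Re}\lambda_i=0$, and $W_2$ the sum of those with $\operatorname{Re}\lambda_i\le0$. We obtain invariant subspaces

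$$W_0=K\cap W_1\ \subset\ W_1\ \subset\ W_2\ \subset\ W_3=\mathbb R^{N_0}.$$

**Lemma 3 (Return times).** *Let $z(t)$ be a solution of (5) in $W_1$ with $|z(t_0)|\le\delta$ and $|z(t_0+T)|\le\delta$, where $T\ge1$. Then $|z_{ij}(t)|\le C\delta T^{-j}$ on $[t_0,t_0+T]$ for all $i,j$.*

*Proof.* Fix a block of $W_1$ and put $t=t_0+T\theta$. The function

$$Y(\theta)=T^{-d_i}e^{-\lambda_it}z_{i,-d_i}(t)$$

is a polynomial of degree at most $2d_i$. By (5), $|Y^{(d_i+j)}(\theta)|$ is a fixed positive multiple of $T^j|z_{ij}(t)|$. The derivatives of order at most $d_i$ are therefore $O(\delta)$ at $\theta=0$ and $\theta=1$. These values determine $Y$, so all its derivatives are $O(\delta)$ on $[0,1]$. ∎

**Theorem 2 (Linear cover of the drift).** *For every smooth $f$ with $f(0)=0$, there is a smooth map $\Psi_0$ near $0\in\mathbb R^{N_0}$ such that*

$$\Psi_0(0)=0,\qquad\nabla\Psi_0(0)=P,\qquad\nabla\Psi_0(z)A_0z=f(\Psi_0(z)).$$

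*If $J$ is diagonalizable, then $N_0=3n$, and (5) is linearly equivalent to*

$$\dot z_1=Jz_1,\qquad\dot z_2=Jz_2+z_1,\qquad\dot z_3=Jz_3+z_2 .$$

*Proof.* The last statement is the case $s=1$, $\nu=n$ of (5). By Proposition 2(b), we may assume (4). Lemma 2 then gives a map whose error is flat on $W_0$. We make the error flat on $W_1$, $W_2$ and $W_3$ in turn, using corrections that are flat at the origin. An error that is flat on $W_3$ is zero near the origin.

*Step 1: Reduction to two equations.* Let $W\subset W'$ be consecutive subspaces, and suppose that $e(\tilde\Psi)$ is flat on $W$. Write $z=(p,q)$, where $p\in W'$ and $q$ collects the remaining blocks. Let $\psi$ and $e_0$ be the restrictions of $\tilde\Psi$ and $e(\tilde\Psi)$ to $W'$.

We seek a correction with Taylor series $\sum h_\alpha(p)q^\alpha$, where every $h_\alpha$ is flat on $W$. The new error vanishes at $q=0$ if

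$$Lh_0=f(\psi+h_0)-f(\psi)+e_0 . \tag{8}$$

Suppose that the terms of degree less than $k$ in $q$ have been chosen, with $k\ge1$. The current error is still flat on $W$. Adding a term $h$ of degree $k$ leaves the lower degrees of the error unchanged and changes its part of degree $k$ by $\nabla f(\psi+h_0)h-Lh$.

Now $\Lambda q^\alpha=\mu_\alpha q^\alpha$ for some $\mu_\alpha\in\mathbb C$, and $E$ raises weights. Ordering the monomials of degree $k$ by increasing weight therefore gives equations

$$Lh_\alpha=\big(\nabla f(\psi+h_0)-\mu_\alpha\big)h_\alpha+e_\alpha , \tag{9}$$

where $e_\alpha$ is already known and is flat on $W$. After solving them, we take the real part of $h$.

It thus suffices to solve (8) and all the equations (9) on a common ball, with solutions flat on $W$. Proposition 2(a) then gives a correction that is flat on $W$ and makes the error flat on $W'$.

*Step 2: From $W_0$ to $W_1$.* Here $\tilde\Psi$ is the map of Lemma 2. Let $0\le\chi\le1$ be a smooth cutoff, supported in $|p|<\delta$ and equal to one on $|p|\le\delta/2$. Put $f_*=f-Jx$. We solve

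$$Lh=(J-\mu)h+H(p,h).$$

For (8), we take $\mu=0$ and $H=\chi\cdot(f_*(\psi+h)-f_*(\psi)+e_0)$. For (9), we take $\mu=\mu_\alpha$ and $H=\chi\cdot(\nabla f_*(\psi+h_0)h+e_\alpha)$.

Let $\Pi$ be the spectral projection of $J$ for the eigenvalues with $\operatorname{Re}\lambda\le\operatorname{Re}\mu$. Put

$$\Gamma(t)=e^{t(J-\mu)}\Pi\quad(t>0),\qquad\Gamma(t)=-e^{t(J-\mu)}(I-\Pi)\quad(t<0).$$

Then $\|\Gamma(t)\|\le C(1+|t|)^{s-1}$, with $C$ independent of $\mu$.

Fix $p\in W_1\setminus W_0$ with $|p|<\delta$. Put $p(t)=e^{tA_0}p$ and $\varepsilon=|c(p)|$. By Lemma 3, the set $\mathcal T=\{t:|p(t)|\le\delta\}$ is compact, and

$$T:=\max\{1,\operatorname{diam}\mathcal T\}\le C/\varepsilon .$$

The number $T$ depends only on the orbit of $p$. Lemma 3, estimate (6) and the flatness of $e_0$ give, for $t\in\mathcal T$,

$$|c(p(t))|\le C\delta T^{-1},\qquad|\psi(p(t))|\le C\delta T^{-s},\qquad|e_0(p(t))|\le C\delta^2T^{-2s}. \tag{10}$$

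These constants do not depend on $p$ or on small $\delta$. On continuous functions on $\mathcal T$, with the supremum norm, consider

$$y(t)=\int_{\mathcal T}\Gamma(t-t')\,H(p(t'),y(t'))\,dt' . \tag{11}$$

The integral of the norm of the kernel is at most $CT^s$.

For (8), restrict to the ball $\|y\|\le\delta T^{-s}$. By (10), the right side of (11) has Lipschitz constant at most $C\delta$ there, and it maps $0$ to a function of norm at most $C\delta^2T^{-s}$. Fix $\delta$ with $C\delta\le1/4$. The right side is then a contraction of this ball into its half.

For (9), we use the resulting bound $|\psi+h_0|\le C\delta T^{-s}$. It makes the right side of (11) a contraction of the whole space, again with constant $C\delta$. Hence one $\delta$ serves all the equations.

Define $h(p)=y(0)$. Replacing $p$ by $p(t)$ translates (11) in time, so $h(p(t))=y(t)$ whenever $|p(t)|<\delta$. Differentiating (11) in $t$ shows that $h$ solves the required equation.

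Next we show that $h$ is smooth off $W_0$. For $p'$ near $p$, the times at which $p'(t)\in\operatorname{supp}\chi$ are uniformly bounded, and therefore lie in $\mathcal T$. The Picard iteration from $0$ that computes $h(p')$ can thus be carried out on the same set $\mathcal T$. It is a uniform contraction that depends smoothly on $p'$, so its fixed point does too.

It remains to prove flatness. The coordinates $c$ evolve by themselves with polynomial growth, so $|c(p(t))|\le CT^{2s}\varepsilon$ on $\mathcal T$. Together with (10), this gives

$$|c(p(t))|^{2s+1}\le C\varepsilon .$$

Consequently, $H(\cdot,0)$ and all its derivatives are $O(\varepsilon^\infty)$ along the orbit, meaning $O(\varepsilon^k)$ for every $k$. On the other hand, $T$ and the norms of $e^{tA_0}|_{W_1}$ for $t\in\mathcal T$ are bounded by fixed powers of $1/\varepsilon$. The contraction estimate gives $\|y\|=O(\varepsilon^\infty)$.

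Differentiating (11) in $p$ gives $(I-\mathcal K)\partial_p^\gamma y=R_\gamma$, with $\|\mathcal K\|\le1/4$. Every term of $R_\gamma$ contains either a derivative of $y$ of lower order, or a derivative of $H$ in its first argument alone. The latter is $O(\varepsilon^\infty)+O(\|y\|)$. The other factors are bounded by powers of $1/\varepsilon$. By induction, all derivatives of $h$ are $O(\varepsilon^\infty)$. Extending $h$ by zero on $W_0$ gives a smooth solution that is flat on $W_0$.

*Step 3: From $W_1$ to $W_2$, and from $W_2$ to $W_3$.* Reverse time in the second case. In both cases there is then $a>0$ such that

$$\operatorname{dist}(p(t),W)\le Ce^{-at}\operatorname{dist}(p,W),\qquad p\in W',\ t\ge0 .$$

Write the equation as $Lh=H(p,h)$. Cut $H$ off in $(p,h)$ for (8), and in $p$ alone, with one fixed cutoff, for the equations (9). Then $H(\cdot,0)$ has compact support and is flat on all of $W$.

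Let $y$ solve $\dot y=H(p(t),y)$ with $y(T)=0$, and put $h^T(p)=y(0)$. Then

$$\partial_Th^T(p)=-\Xi(T,p)\,H(p(T),0),$$

where $\Xi$ is the transition matrix of the variational equation from time $T$ to time $0$. By Gronwall's inequality, each $p$-derivative of $\Xi$ grows at most exponentially in $T$, as does $e^{TA_0}$. Each derivative of $H(\cdot,0)$ at $p(T)$ is $O\big((e^{-aT}\operatorname{dist}(p,W))^k\big)$ for every $k$.

Hence $h^T$ converges locally, with all derivatives, to a function $h$ that is flat on $W$. The solution starting from $h^{T+t}(p)$ has the value $h^T(p(t))$ at time $t$. Letting $T\to\infty$ gives $Lh=H(p,h)$. The cutoffs are inactive on a common ball around the origin, which completes the proof. ∎

We can now add the inputs.

**Theorem 3 (Sufficiency for dynamic Koopman linearization).** *Suppose that conditions (i) and (ii) of Theorem 1 hold near the origin, and let $r=\dim\mathcal V$. Then (1) has a linear cover of dimension $r+N_0$. Consequently, the following are equivalent:*

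*(a) system (1) is dynamically Koopman linearizable;*

*(b) system (1) has a linear cover;*

*(c) conditions (i) and (ii) hold near the origin.*

*Proof.* Choose a linear isomorphism $\xi\mapsto v_\xi$ from $\mathbb R^r$ to $\mathcal V$. Define matrices $A_1,B_1$ by

$$[f,v_\xi]=v_{A_1\xi},\qquad Gu=v_{B_1u}.$$

Let $\theta_\xi$ be the time-one map of $v_\xi$. Since the fields commute,

$$\nabla_\xi\theta_\xi(x)\,\xi'=v_{\xi'}(\theta_\xi(x))=\nabla_x\theta_\xi(x)\,v_{\xi'}(x). \tag{12}$$

It follows that

$$\frac{d}{dt}\Big((\nabla_x\theta_{t\xi})^{-1}f(\theta_{t\xi}(x))\Big)=(\nabla_x\theta_{t\xi})^{-1}[f,v_\xi](\theta_{t\xi}(x))=v_{A_1\xi}(x).$$

Integrating over $[0,1]$ and using (12) again, we obtain

$$f(\theta_\xi(x))=\nabla_x\theta_\xi(x)f(x)+v_{A_1\xi}(\theta_\xi(x)). \tag{13}$$

With $\Psi_0$ from Theorem 2, set

$$\Psi(\xi,z)=\theta_\xi(\Psi_0(z)),\qquad\dot\xi=A_1\xi+B_1u,\qquad\dot z=A_0z . \tag{14}$$

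By (12) and (13), the time derivative of $\Psi$ is $f(\Psi)+G(\Psi)u$. Also $\Psi(0,z)=\Psi_0(z)$, so $\nabla\Psi(0)$ is onto. This proves (c)⇒(b). Proposition 1 gives (b)⇒(a), and Theorem 1 gives (a)⇒(c). ∎

**Remark 1.** Definition 2 allows a filter followed by a $C^2$ lifting. Theorem 3 and Proposition 1 show that the lifting is then unnecessary. With a suitable filter, a smooth change of coordinates is enough.

## IV. Properties of the linear model

We first show that a cover need not introduce new uncontrollable eigenvalues.

**Corollary 1 (Stabilizable cover).** *Under (i) and (ii), there is a linear cover whose set of uncontrollable eigenvalues equals that of $(J,G(0))$. In particular, it is stabilizable if $(J,G(0))$ is stabilizable.*

*Proof.* The pair $(A_1,B_1)$ is controllable by the definition of $\mathcal V$. In (14), keep only the blocks of $A_0$ whose eigenvalue is uncontrollable for $(J,G(0))$, and set the others to zero. This is a restriction to an invariant subspace, so (3) still holds.

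Since $\operatorname{ad}_f^kg_i(0)=J^kg_i(0)$, the range of $\nabla_\xi\Psi(0)$ is the controllable subspace. This subspace contains the generalized eigenspaces of $J$ for the discarded eigenvalues. The retained blocks supply the remaining ones, so $\nabla\Psi(0)$ is still onto. ∎

A stabilizing linear gain for this cover, together with the filter of Proposition 1, is a dynamic controller for (1). Near the origin, its closed loop is smoothly conjugate to a stable linear system.

**Corollary 2 (Global cover).** *Let $f,g_1,\dots,g_m$ be complete on $\mathbb R^n$ and satisfy (i) and (ii) there. Suppose that $J$ is Hurwitz and that the origin is globally asymptotically stable for $f$. Then (14) extends to a surjective submersion $\mathbb R^{r+N_0}\to\mathbb R^n$ that satisfies (3) everywhere.*

*Proof.* Let $\phi_t$ be the flow of $f$. Since $A_0$ is Hurwitz, the expression $\phi_{-t}(\Psi_0(e^{tA_0}z))$ is defined and independent of $t$ for large $t$. It extends $\Psi_0$ to a submersion on $\mathbb R^{N_0}$. The image is invariant under $\phi_t$ and contains a neighborhood of the origin, so it is $\mathbb R^n$.

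The pullback of $v_\xi$ by $\phi_t$ is $v_{\exp(-tA_1)\xi}$. The pullbacks of the $g_i$ are therefore complete fields that span $\mathcal V$. Since they commute, every field in $\mathcal V$ is complete. The proof of Theorem 3 now applies globally. ∎

Example 1 needed only a Jordan block of size two. The next result shows that the factor three in Theorem 2 cannot be lowered, whatever matrix $A$ is used.

**Theorem 4 (Lower bound on the dimension).** *Let $n\ge3$. Every linear cover of*

$$\dot x=-x,\qquad\dot y=-2y+|x|^2,\qquad\dot v=-4v+y^2,\qquad(x,y,v)\in\mathbb R^{n-2}\times\mathbb R\times\mathbb R,$$

*has dimension at least $3n-6$.*

*Proof.* Put $M=A+I$, and let $P_x$ be the $x$-part of $\nabla\Psi(0)$. Then $P_x$ is onto and $P_xM=0$. We claim that

$$\dim P_x(\ker M^2)\le2,\qquad P_x(\ker M)=0 . \tag{15}$$

If the first claim fails, choose $a_1,a_2,a_3\in\ker M^2$ with orthonormal images under $P_x$. The linear map

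$$(\sigma,\tau)\mapsto\sum_{k=1}^3(\sigma_ka_k+\tau_kMa_k)$$

carries solutions of $\dot\sigma=-\sigma$, $\dot\tau=-\tau+\sigma$ to solutions of $\dot z=Az$. Compose it with $\Psi$, and regard $x,y,v$ as Taylor series in $(\sigma,\tau)$.

On terms of degree $k$, the time derivative acts as $-k+D$, where $D=\sigma\cdot\nabla_\tau$ is nilpotent. Hence $x$ is linear, with $|x|^2=|\sigma|^2$, while $y$ is quadratic and $v$ is quartic. They satisfy

$$Dy=|\sigma|^2,\qquad Dv=y^2 .$$

The first equation gives $y=\sigma^\top(I+\Omega)\tau+y_0(\sigma)$, with $\Omega$ skew-symmetric. A skew-symmetric $3\times3$ matrix is singular, so after rotating the $a_k$ we may assume $\Omega_{12}=0$.

Set $\sigma_3=\tau_3=0$. Write the part of $v$ that is linear in $\sigma$ as $\sigma_1v_1(\tau)+\sigma_2v_2(\tau)$. The terms of $Dv=y^2$ that are quadratic in $\sigma$ give

$$\partial_1v_1=\tau_1^2,\qquad\partial_2v_2=\tau_2^2,\qquad\partial_2v_1+\partial_1v_2=2\tau_1\tau_2 .$$

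Applying $\partial_1\partial_2$ to the last equation yields $0=2$. This proves the first claim.

If $Ma=0$, the same Taylor argument on the line $\mathbb Ra$ has $D=0$. It gives $|P_xa|^2=0$, which is the second claim.

Now take a Jordan basis of $A$. Since $P_xM=0$, only the generators of Jordan chains for the eigenvalue $-1$ can have nonzero images under $P_x$. These images span $\mathbb R^{n-2}$. By (15), at least $n-2$ of the chains have length at least two, and at least $n-4$ have length at least three. Finally, $-2$ and $-4$ are eigenvalues of $A$, because $\nabla\Psi(0)A=J\nabla\Psi(0)$. Thus

$$N\ge2(n-2)+(n-4)+2=3n-6 .\qquad∎$$

Resonances do not obstruct analytic covers either. Divergence of the normalization does.

**Theorem 5 (Analytic cover).** *An analytic system (1) has an analytic linear cover if and only if (i) and (ii) hold near the origin and $f$ has a convergent normalization.*

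*Proof.* (⟸) Work in analytic coordinates satisfying (4), with the notation of Lemma 2. By (7), the map $\psi\mapsto Pz+\mathcal Rf_*(\psi)$, where $f_*=f-Jx$, preserves real equivariant maps with nonnegative levels. For small $\rho$, it is a contraction on the ball of radius $2\|Pz\|_\rho$ in that space. Its fixed point is an analytic cover of the drift, and (14) is then analytic.

(⟹) Conditions (i) and (ii) follow from Theorem 3. Let $f_S$ be the formal vector field that equals $Sx$ in formal coordinates satisfying (4). It commutes with $f$. On each space of jets of functions, $L_{f_S}$ is semisimple and $L_f-L_{f_S}$ is nilpotent.

Composition with $\Psi$ intertwines $L_f$ and $L_{Az}$ on jets, so it intertwines their semisimple parts. If $A_S$ is the semisimple part of $A$, this means that

$$\nabla\Psi(z)A_Sz=f_S(\Psi(z))$$

as formal series. The kernel of $\nabla\Psi(0)$ is invariant under $A_S$ and therefore has an invariant complement. The restriction of $\Psi$ to this complement is an analytic chart in which $f_S$ is linear. In that chart, $f$ satisfies (4). ∎

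The normalization converges whenever $J$ is Hurwitz [19]. It is trivial when $J$ is nilpotent, since then $S=0$.

## V. Examples

**Example 2.** Consider

$$\dot x_1=-x_1,\qquad\dot x_2=(1+x_1)u .$$

Here $\operatorname{ad}_f^kg=(0,x_1)^\top$ for all $k\ge1$. The fields commute and have constant rank one, so both conditions of [1] hold. Yet the system is not Koopman linearizable near the origin. The vector $\nabla\Phi\,\operatorname{ad}_fg$ would be constant, although it vanishes exactly where $x_1=0$.

Since $\dim\mathcal V=2$, Corollary 1 gives a stabilizable cover:

$$\dot z=-z,\quad\dot\xi_1=u,\quad\dot\xi_2=\xi_2+u,\qquad x_1=z,\quad x_2=\xi_1+z\xi_2 .$$

The corresponding filter is $\dot\eta=\eta+u$, and the linearizing coordinates are $(x_1,\ x_2-x_1\eta,\ \eta)$.

**Example 3.** For $x\in\mathbb C$, consider the oscillator

$$\dot x=(\mathrm i-|x|^2)x+\mathrm ixu .$$

It fails to be Koopman linearizable for two reasons. The rank condition of [1] fails at the origin. Moreover, unforced solutions decay like $t^{-1/2}$, whereas convergent solutions of linear systems converge exponentially.

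However, $[f,g]=0$, so Theorem 3 applies. One cover is

$$\dot z_1=\mathrm iz_1,\quad\dot z_2=\mathrm iz_2+z_1,\quad\dot\xi=u,\qquad x=\frac{e^{\mathrm i\xi}z_1}{\sqrt{1+2\operatorname{Re}(\bar z_1z_2)}} .$$

From the initial state $(z_1,z_2,\xi)=(x(0),0,0)$, the radicand equals $1+2t|x(0)|^2$. The prediction is therefore exact for all $t\ge0$.

**Example 4.** For $\dot x_1=x_1x_2+u$, $\dot x_2=0$, we have $\operatorname{ad}_f^kg=(x_2^k,0)^\top$. Both conditions of [1] hold, but $\dim\mathcal V=\infty$. By Theorem 1, no filter makes this system Koopman linearizable. The same is true of Examples 3 and 4 of [1], which violate (ii).

**Example 5.** For $k\ge2$, consider the drift

$$\dot x_1=-x_1,\qquad\dot x_2=-2x_2+x_1^2,\qquad\dot x_3=-2kx_3+x_2^k .$$

The span of the components of a smooth Koopman embedding must contain a generalized eigenfunction $\varphi$ with eigenvalue $-2k$ and $\partial_3\varphi(0)=1$. Its Taylor series is $x_3$ plus a linear combination of the monomials $x_1^{2k-2j}x_2^j$, $0\le j\le k$. Hence $(L_f+2k)^{k+1}\varphi$ has the nonzero Taylor series $k!\,x_1^{2k}$. Every smooth Koopman embedding therefore has dimension at least $k+2$. Theorem 2 gives a cover of dimension nine for every $k$.

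## VI. Discussions and conclusion

Koopman linearization near an equilibrium can fail because of the drift, because of a drop in rank, or because the fields $\operatorname{ad}_f^kg_i$ do not form a finite-dimensional commutative Lie algebra. For smooth control-affine systems, only the last obstruction remains once a filter is allowed. The criterion is stated directly in terms of $f$ and the $g_i$, and it leaves no separate problem about invariant subspaces of the drift.

The results have limits. When the Jacobian linearization is controllable, condition (ii) already gives a local linearizing change of coordinates [1], [8], so memory helps only when uncontrollable modes are present. Outside the setting of Corollary 2, the cover is local, and the linear state may leave its domain while the plant stays near the origin. The map $\Psi$ is nonlinear, so convex constraints on $x$ need not be convex in the linear state.

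Two questions remain open. For diagonalizable Jacobians, the worst-case dimension of a cover of the drift lies between $3n-6$ and $3n$, and we have not determined its exact value. For general Jacobians, we do not know whether the bound $2n+(2s-1)\nu$ has the optimal order.

## References

[1] S. A. Deka, "Differential geometric conditions for Koopman linearizability of control-affine systems," arXiv:2606.13577, 2026.

[2] M. Korda and I. Mezić, "Linear predictors for nonlinear dynamical systems: Koopman operator meets model predictive control," *Automatica*, vol. 93, pp. 149–160, 2018.

[3] M. D. Kvalheim and P. Arathoon, "Linearizability of flows by embeddings," arXiv:2305.18288.

[4] Z. Liu, N. Ozay, and E. D. Sontag, "Properties of immersions for systems with multiple limit sets with implications to learning Koopman embeddings," *Automatica*, 2025.

[5] X. Shang, M. Haseli, J. Cortés, and Y. Zheng, "On the existence of Koopman linear embeddings for controlled nonlinear systems," arXiv:2602.14537, 2026.

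[6] J. Heeg and K. Worthmann, "Limitations of LTI Koopman modeling for nonlinear control systems," arXiv:2604.25290, 2026.

[7] N. Katayama and Y. Susuki, "On Lie-algebraic conditions for finite-dimensional Koopman bilinear embeddings of control-affine systems," arXiv:2611.20438, 2026.

[8] A. J. Krener, "On the equivalence of control systems and the linearization of nonlinear systems," *SIAM J. Control*, vol. 11, pp. 670–676, 1973.

[9] P. Jouan, "Equivalence of control systems with linear systems on Lie groups and homogeneous spaces," *ESAIM Control Optim. Calc. Var.*, vol. 16, pp. 956–973, 2010.

[10] S. Boyd and L. O. Chua, "Fading memory and the problem of approximating nonlinear operators with Volterra series," *IEEE Trans. Circuits Syst.*, vol. 32, pp. 1150–1161, 1985.

[11] J. C. Schulze, D. T. Doncevic, and A. Mitsos, "Identification of MIMO Wiener-type Koopman models for data-driven model reduction using deep learning," *Comput. Chem. Eng.*, vol. 161, 107781, 2022.

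[12] S. Sternberg, "On the structure of local homeomorphisms of Euclidean $n$-space, II," *Amer. J. Math.*, vol. 80, pp. 623–631, 1958.

[13] K.-T. Chen, "Equivalence and decomposition of vector fields about an elementary critical point," *Amer. J. Math.*, vol. 85, pp. 693–722, 1963.

[14] F. Takens, "Partially hyperbolic fixed points," *Topology*, vol. 10, pp. 133–147, 1971.

[15] G. Gaeta, "Resonant normal forms as constrained linear systems," *Mod. Phys. Lett. A*, vol. 17, 2002.

[16] R. Cushman and J. A. Sanders, "Nilpotent normal forms and representation theory of $\mathfrak{sl}(2,\mathbb R)$," *Contemp. Math.*, vol. 56, pp. 31–51, 1986.

[17] E. Nelson, *Topics in Dynamics I: Flows*. Princeton University Press, 1969.

[18] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[19] V. I. Arnold, *Geometrical Methods in the Theory of Ordinary Differential Equations*, 2nd ed. Springer, 1988.
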